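\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dVoI}{\mathbf{dVoI}}

\begin{document}

\title{A Short Proof of the Distributed Value of Information Guarantee
for Multi-hop LQG Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ugo Abara and Hirche proposed a distributed value of information (dVoI) rule
for scheduling packets along a multi-hop feedback path. Their main theorem says
that this rule outperforms transmission at every step, when performance is a
finite-horizon quadratic cost plus a price per packet. We give a short proof
that uses no Bellman equation. The setting is theirs: linear plants, lossless
hops with unit delay, linear estimators that know the past inputs, and the
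certainty equivalence controller. The noises and the initial state are Gaussian.
For the initial state this is only implicit in the original, and we show that it
cannot be omitted. The proof rests on one observation: reversing the signs of
the innovations that have not yet reached a node changes no past decision in the
network. It yields an exact formula for the saving, both when all schedulers
adopt the rule and when they adopt it one at a time, starting from the sensor.
\end{abstract}

\begin{IEEEkeywords}
Distributed Value of Information, Multi-hop Networks, Event-triggered Control,
Rollout, Symmetry
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{hen} feedback loops share a communication network, each packet
has a price, which should be weighed against the benefit of the packet for
control. In a multi-hop network this comparison is made at every relay. A relay
holds delayed data, and the schedulers before it have selected those data
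according to their values. Even simple scheduling rules therefore produce
estimation errors that are non-Gaussian and statistically dependent across hops.

Ugo Abara and Hirche \cite{UH} introduced a local rule for this setting. Each
scheduler takes the difference between its own estimate and that of its
successor, propagates it to the earliest time at which it could reach the
controller, and transmits if the resulting quadratic form exceeds the price of
the hop. Their main result \cite[Theorem~3]{UH} states that this rule outperforms
the periodic policy that transmits at every step. In this article we derive that
result from a change of signs, the expansion of a square and a telescoping sum.

\subsection{Related Work}
Improving on a periodic schedule by rollout \cite{Ber} is the approach of Antunes
and Heemels \cite{AH}. Soleymani, Baras and Hirche used it to obtain a single-hop
value of information rule with a performance guarantee
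\cite[Theorem~4 and Proposition~4]{SBH}, and Wang et al.\ \cite{Wang} considered
a single hop with delay. Our telescoping step is the usual argument behind
rollout, also known as the performance difference lemma \cite{KL}.

For a single hop it is well known that the silence of a symmetric trigger does
not move the conditional mean at the receiver; see Lipsa and Martins \cite{LM},
Molin and Hirche \cite{MH}, and Soleymani et al.\ \cite{SBHJ}. Etcibasi, Koksal
and Ekici \cite{EKE} stress that this property needs justification and is often
assumed tacitly. Lemma~\ref{lem:sign} carries the single-hop idea over to a chain
of schedulers.

The only earlier argument for the multi-hop theorem that we know of is the one in
\cite{UH}. It computes cross-covariances of the errors, derives a Bellman-like
equation in time and hop index, compares value functions by induction, and then
evaluates the rollout hop by hop. It also treats the mismatch errors of different
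hops as independent, which in general they are not (Remark~\ref{rem:dep}). We
retain from \cite{UH} the idea of writing a mismatch as a sum over an interval of
innovations, and we rederive that formula. The only result we use without proof
is the innovation property of the Kalman filter.

\subsection{Contributions}
For the Gaussian model with lossless unit-delay hops, and with the estimators and
controller of \cite{UH}, the contributions are the following.
\begin{enumerate}[i.]
\item We show that if every decision is an even function of the local mismatch,
then the estimation error at every node has zero conditional mean.
\item We deduce \cite[Theorem~3]{UH} for all nonnegative prices. This includes
both the interpretation of the dVoI as a cost difference and the comparison with
transmission at every step, which we obtain from an exact identity.
\item We show by examples that the Gaussian initial state cannot be dispensed
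with, and that the comparison for a single scheduler can fail if the later
schedulers are not periodic.
\end{enumerate}
The core of the proof is Lemma~\ref{lem:sign} together with the Appendix. The
remarks and examples are not needed for it.

\subsubsection*{Notation}
We write $\|x\|_M^2=x^\top Mx$, $a^+=\max(a,0)$ and
$z_{s:t}=(z_s,\ldots,z_t)$. Empty sums are zero.

\section{Preliminaries}\label{sec:prelim}
\subsection{System Model}
There are $N$ physically uncoupled loops. We describe one of them and omit its
index. Over a horizon $T\ge1$,
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k .
\end{equation}
The initial state $x_0$ and the noises $w_k,v_k$ are mutually independent
zero-mean Gaussian vectors, with covariances $\Omega_0\succeq0$, $W\succeq0$ and
$V\succ0$. In \cite{UH} only the mean and covariance of $x_0$ are specified, and
its Gaussian law is implicit in the use of the Kalman filter as the conditional
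mean. Section~\ref{sec:ex1} shows that the theorem is false without it.

\subsection{Network Model}
The loop is closed through nodes $1,\ldots,L+1$. Nodes $1,\ldots,L$ are
schedulers, node $1$ is at the sensor, and node $L+1$ is the controller. At time
$k$, scheduler $j$ chooses $\delta_k[j]\in\{0,1\}$. If $\delta_k[j]=1$, its packet
reaches node $j+1$ at time $k+1$. This is the unit-delay model of
\cite[Theorem~3]{UH}.

\section{Information Structure}
Let $\mathcal J_k[j]$ be the information of node $j$ at time $k$, before it
decides. For node $1$ this includes the state estimates computed at the sensor so
far. For the other nodes it includes the packets received so far, each of which
carries the information its sender had when sending it. Every node also knows its
own past decisions and, as in \cite[Theorem~3]{UH}, the past inputs $u_{0:k-1}$.

\section{Problem Statement}
The loops interact only through bounds on the expected total number of packets on
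each hop. Attach multipliers $\lambda[j]\ge0$ to these bounds. Up to a constant,
the Lagrangian is the sum over the loops of
\begin{equation}\label{eq:cost}
J(\pi)=\E\Bigg[\|x_T\|_\Lambda^2+\sum_{k=0}^{T-1}\Big(\|x_k\|_Q^2+\|u_k\|_R^2
+\sum_{j=1}^L\lambda[j]\delta_k[j]\Big)\Bigg].
\end{equation}
Here $Q,\Lambda\succeq0$, $R\succ0$, the scheduling policy is
$\pi=(\pi[1],\ldots,\pi[L])$, and the controller is fixed in
Section~\ref{sec:ce}. It therefore suffices to treat one loop. The multipliers
are arbitrary, so the optimal ones considered in \cite{UH} are included.

The \emph{periodic policy} $\bar\pi$ sets every $\delta_k[j]$ to $1$. It is
compared with the dVoI rule in two senses in \cite{UH}. Either all schedulers
change their rule (the display preceding Lemma~2 there), or scheduler $j$ changes
while the later ones remain periodic (Lemma~2 there). We prove both comparisons.

\section{Network Estimators}
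Let $\hat x_k[j]$ be the estimate of $x_k$ at node $j$. The estimation errors and
the mismatch errors are
\[
e_k[j]=x_k-\hat x_k[j],\qquad
\tilde x_k[j]=\hat x_k[j]-\hat x_k[j+1]=e_k[j+1]-e_k[j].
\]

\subsection{Estimator at the Sensor}
Node $1$ runs the Kalman filter
\begin{equation}\label{eq:kf}
\hat x_0[1]=\zeta_0,\qquad \hat x_{k+1}[1]=A\hat x_k[1]+Bu_k+\zeta_{k+1},
\end{equation}
where the innovation $\zeta_k$ is the Kalman gain times the output prediction
error. We use the following standard fact \cite[Ch.~5]{AM}.
\begin{quote}
(K) The vectors $\zeta_k$ and $e_k[1]$ are linear functions of $x_0$, $w_{0:k-1}$
and $v_{0:k}$ that do not depend on the inputs. For each $k$, the vectors
$\zeta_0,\ldots,\zeta_k,e_k[1],w_k,w_{k+1},\ldots$ are independent and Gaussian
with mean zero.
\end{quote}

\subsection{Cascade of Estimators}
Each further node predicts the state from its latest packet. Along with the
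estimate we track the \emph{time stamp} $\tau_k[j]$ of the newest measurement
behind it. Set $\tau_k[1]=k$. For $j=1,\ldots,L$ set $\hat x_0[j+1]=0$,
$\tau_0[j+1]=-1$ and
\begin{equation}\label{eq:cascade}
\big(\hat x_{k+1}[j+1],\ \tau_{k+1}[j+1]\big)=
\begin{cases}
\big(A\hat x_k[j]+Bu_k,\ \tau_k[j]\big), & \delta_k[j]=1,\\
\big(A\hat x_k[j+1]+Bu_k,\ \tau_k[j+1]\big), & \delta_k[j]=0 .
\end{cases}
\end{equation}
The stamps are nondecreasing in time and are ordered along the chain:
\begin{equation}\label{eq:order}
k=\tau_k[1]\ge\tau_k[2]\ge\cdots\ge\tau_k[L+1]\ge-1 .
\end{equation}
Both claims follow by induction, because \eqref{eq:order} at time $k$ gives
$\tau_k[j+1]\le\tau_{k+1}[j+1]\le\tau_k[j]$.

Scheduler $j$ knows what it has sent, so it can compute $\tilde x_k[j]$. We call a
policy \emph{symmetric} if
\[
\delta_k[j]=g_{k,j}(\tilde x_k[j])\quad\text{for measurable functions with }
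g_{k,j}(-x)=g_{k,j}(x).
\]
Constant rules are allowed, so $\bar\pi$ is symmetric.

\subsection{Estimation and Mismatch Errors}
Induction on $k$ in \eqref{eq:kf} and \eqref{eq:cascade} gives
\begin{equation}\label{eq:xhat}
\hat x_k[j]=\sum_{0\le s\le\tau_k[j]}A^{k-s}\zeta_s
+\sum_{0\le s<k}A^{k-1-s}Bu_s .
\end{equation}
Taking differences, we obtain
\begin{equation}\label{eq:blocks}
\tilde x_k[j]=\sum_{\tau_k[j+1]<s\le\tau_k[j]}A^{k-s}\zeta_s,\qquad
e_k[j]=e_k[1]+\sum_{\tau_k[j]<s\le k}A^{k-s}\zeta_s .
\end{equation}

Let $D_k$ be the array of the decisions of all schedulers before time $k$, and
let $\mathcal F_k[j]$ be the $\sigma$-field generated by $D_k$ and
$\zeta_{0:\tau_k[j]}$.

\begin{lemma}\label{lem:sign}
Under a symmetric policy, $\E\big[e_k[j]\mid\mathcal F_k[j]\big]=0$ for every time
$k$ and node $j$.
\end{lemma}
\begin{IEEEproof}
Fix a possible value $d=(d_t[l])$ of $D_k$. It determines all stamps up to time
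$k$. Write $\tau=\tau_k[j]$, and let $X_t[l]$ be the sum for $\tilde x_t[l]$ in
\eqref{eq:blocks}, formed with these fixed stamps. By induction on time, the event
$\{D_k=d\}$ occurs exactly when
\begin{equation}\label{eq:event}
g_{t,l}(X_t[l])=d_t[l]\qquad\text{for all }t<k\text{ and }l\le L .
\end{equation}

After its creation a stamp is only ever copied. So for each $t<k$, either
$\tau>t$ or $\tau$ is one of the stamps present at time $t$. By \eqref{eq:order},
$\tau$ cannot lie strictly between $\tau_t[l+1]$ and $\tau_t[l]$. Hence the
indices $s$ that occur in $X_t[l]$ are either all at most $\tau$ or all greater
than $\tau$.

Now reverse the signs of $\zeta_{\tau+1},\ldots,\zeta_k$ and $e_k[1]$. By (K) this
preserves the law of $(\zeta_{0:k},e_k[1])$. It changes each $X_t[l]$ at most by a
sign, so it preserves the event \eqref{eq:event}. On that event it fixes
$\zeta_{0:\tau}$ and, by \eqref{eq:blocks}, negates $e_k[j]$. Therefore
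\[
\E\big[e_k[j]\,f(\zeta_{0:\tau})\,\mathbf 1\{D_k=d\}\big]=0
\]
for every bounded measurable $f$. Since $d$ was arbitrary, the claim follows.
\end{IEEEproof}

\begin{remark}\label{rem:dep}
The first formula in \eqref{eq:blocks} appears in \cite[Proposition~1]{UH}, whose
proof infers independence of the mismatches from the disjointness of the
intervals. However, the endpoints depend on the innovations. For example,
\[
\tilde x_1[1]=\zeta_1+(1-\delta_0[1])A\zeta_0,\qquad
\tilde x_1[2]=\delta_0[1]A\zeta_0 .
\]
In a nondegenerate scalar loop with a positive threshold at the first hop, the
conditional variance of $\tilde x_1[1]$ is larger when $\tilde x_1[2]=0$ than
otherwise. Lemma~\ref{lem:sign} takes the place of independence.
\end{remark}

\section{Certainty Equivalence Controller}\label{sec:ce}
The controller is $u_k=-G_k\hat x_k[L+1]$, where $S_T=\Lambda$ and, for $k<T$,
\[
G_k=(R+B^\top S_{k+1}B)^{-1}B^\top S_{k+1}A,\quad
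\Gamma_k=G_k^\top(R+B^\top S_{k+1}B)G_k,\quad
S_k=Q+A^\top S_{k+1}A-\Gamma_k .
\]
No input is applied from time $T$ on, and we set $\Gamma_k=0$ for $k\ge T$. The
usual completion of squares reads
\[
\|x_k\|_Q^2+\|u_k\|_R^2+\|Ax_k+Bu_k\|_{S_{k+1}}^2
=\|x_k\|_{S_k}^2+\|u_k+G_kx_k\|_{R+B^\top S_{k+1}B}^2 .
\]
Here $u_k+G_kx_k=G_ke_k[L+1]$, and $w_k$ is independent of $(x_k,u_k)$. Taking
expectations and summing over $k$ gives
\begin{equation}\label{eq:phi}
J(\pi)=J_0+\E[\Phi],\qquad
\Phi=\sum_{k=0}^{T-1}\Big(\|e_k[L+1]\|_{\Gamma_k}^2
+\sum_{j=1}^L\lambda[j]\delta_k[j]\Big),
\end{equation}
where $J_0=\operatorname{tr}(S_0\Omega_0)+\sum_{k<T}\operatorname{tr}(S_{k+1}W)$
does not depend on $\pi$.

With this controller,
\begin{equation}\label{eq:info}
\sigma(\tilde x_k[j])\subseteq\mathcal J_k[j]\subseteq\mathcal F_k[j].
\end{equation}
Indeed, for $t<k$ we have $\tau_t[L+1]\le\tau_k[j]$, so \eqref{eq:xhat} shows
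recursively that the past inputs are $\mathcal F_k[j]$-measurable. The same then
holds for the sensor estimates $\hat x_s[1]$ with $s\le\tau_k[j]$. These inputs and
estimates, together with $D_k$, determine everything that node $j$ knows.

\section{Distributed Value of Information-Based Scheduling}
Let $n_j=L+1-j$ be the number of hops from scheduler $j$ to the controller. The
metric and the policy $\pi^\star$ of \cite{UH} are
\begin{equation}\label{eq:dvoi}
\dVoI_k[j]=\lambda[j]-\big\|A^{n_j}\tilde x_k[j]\big\|_{\Gamma_{k+n_j}}^2,\qquad
\delta_k^\star[j]=\mathbf 1\{\dVoI_k[j]<0\}.
\end{equation}
This policy is symmetric, and scheduler $j$ is silent for $k\ge T-n_j$.

\begin{theorem}[Distributed VoI-based Scheduling]\label{thm:main}
Consider the Gaussian unit-delay model, the estimators and the controller of
Sections~\ref{sec:prelim}--\ref{sec:ce}, with any prices $\lambda[j]\ge0$.
\begin{enumerate}[(a)]
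\item Take a symmetric policy in which schedulers $j,\ldots,L$ transmit at all
times after $k$. Let $\Phi^1$ and $\Phi^0$ be the values of $\Phi$ when
$\delta_k[j]$ is forced to be $1$ and $0$, respectively. Then
\[
\E\big[\Phi^1-\Phi^0\mid\mathcal J_k[j]\big]=\dVoI_k[j].
\]
\item Every symmetric policy $\pi$ satisfies
\begin{equation}\label{eq:identity}
J(\bar\pi)-J(\pi)=\sum_{j=1}^L\sum_{k=0}^{T-1}
\E_\pi\big[(1-\delta_k[j])\,\dVoI_k[j]\big].
\end{equation}
\item The dVoI policy outperforms the periodic policy:
\[
J(\bar\pi)-J(\pi^\star)=\sum_{j=1}^L\sum_{k=0}^{T-1}
\E_{\pi^\star}\big[\dVoI_k[j]^+\big]\ \ge\ \sum_{j=1}^L\lambda[j].
\]
Moreover, fix a scheduler $j$, let the earlier schedulers use any symmetric rules,
and let the later ones be periodic. Then replacing $\bar\pi[j]$ by $\pi^\star[j]$
lowers $J$ by $\sum_{k<T}\E[\dVoI_k[j]^+]\ge\lambda[j]$, where the expectation is
taken under the new policy.
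\end{enumerate}
\end{theorem}

The proof is in the Appendix. Parts (a) and (c) are the assertions of
\cite[Theorem~3]{UH}, with the saving made explicit. Summing (c) over the loops
gives the comparison for the whole network.

\begin{remark}
At $k=T-n_j$ the rule in \cite{UH} refers to $\Gamma_T$, which the Riccati
recursion does not define. Using a nonzero matrix in that one threshold would
still give a symmetric policy. Its term in \eqref{eq:identity} would be
$\E[(1-\delta_k[j])\lambda[j]]\ge0$, so both savings would remain nonnegative.
\end{remark}

\begin{remark}
The loops are treated separately, so they may have different numbers of hops.
Longer constant delays are also covered. A hop with delay $d\ge1$ is a chain of
$d$ unit hops, of which the last $d-1$ always transmit at zero price and contribute
nothing to \eqref{eq:identity}. Then $n_j$ becomes the total delay to the
controller, and $\tilde x_k[j]$ is measured against the prediction from the last
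packet that scheduler $j$ sent.
\end{remark}

\section{Examples}
Two examples show the role of the hypotheses. Both use a shift register in
$\mathbb R^M$, with standard basis $b_1,\ldots,b_M$ and components $x^{(m)}$:
\[
x_{k+1}^{(1)}=h^\top x_k+u_k,\qquad
x_{k+1}^{(m)}=x_k^{(m+1)}\quad(1<m<M),\qquad x_{k+1}^{(M)}=0 .
\]
Here $h^\top b_1=0$, $W=0$, $Q=\Lambda=b_1b_1^\top$ and $R=1$. Since $Ab_1=0$, we
have $S_kb_1=b_1$, and hence $\Gamma_k=\frac12hh^\top$ for $k<T$. The matrix $A$ is
nilpotent, so the stabilizability and detectability conditions of \cite{UH} hold.

\subsection{A Non-Gaussian Initial State}\label{sec:ex1}
Take $L=1$, $T\ge2$, $M=T+1$, $h=b_2$, $C=b_3^\top$ and $V=\frac12$. Let the
components of $x_0$ be independent uniform signs, and keep the Kalman filter.
Formula \eqref{eq:phi} remains valid.

For $k\le T-2$ the sensor observes $y_k=s_k+v_k$, where $s_k$ is a fresh sign, and
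$\zeta_k=z_kb_3$ with $z_k=\frac23y_k$. The rule \eqref{eq:dvoi} blocks the packet
when $z_k^2\le2\lambda$, and $h^\top e_{k+1}[2]=s_k-\delta_k[1]z_k$. Since
$\E[s_k\mid z_k]=\tanh 3z_k$,
\[
J(\pi^\star)-J(\bar\pi)=(T-1)\,
\E\Big[\big(z_0\tanh3z_0-\tfrac12z_0^2-\lambda\big)
\mathbf 1\{z_0^2\le2\lambda\}\Big]-\lambda .
\]
The density of $z_0$ is continuous and positive, so
$\E[z_0^2\mid z_0^2\le2\lambda]=\frac23\lambda+o(\lambda)$ as $\lambda\downarrow0$.
The expression in parentheses thus has conditional mean
$\frac52\cdot\frac23\lambda-\lambda+o(\lambda)$, which is positive for small
$\lambda$. For such a $\lambda$ and large $T$, the dVoI policy is strictly worse
than the periodic one.

\subsection{A Non-periodic Later Scheduler}
Take $L=2$, $T=5$, $M=6$, $C=b_5^\top$ and $V=1$. For a large parameter $\rho$, let
$h=\rho^4b_2+b_3$, $\lambda[1]=\rho^2$ and $\lambda[2]=\rho^6$. Let $x_0^{(5)}$ and
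$x_0^{(6)}$ be independent zero-mean Gaussians, and let the other components of
$x_0$ vanish. The only nonzero innovations are $\zeta_0=\alpha b_5$ and
$\zeta_1=\beta b_5$. Choose the initial variances so that $\alpha$ and $\beta$ have
standard deviations $\rho^2$ and $1$.

Let scheduler $2$ use $\pi^\star[2]$, and put $q_k=\lambda[2]-\dVoI_k[2]$. Whether
scheduler $1$ uses $\bar\pi[1]$ or $\pi^\star[1]$, identity \eqref{eq:identity}
gives
\[
J=J(\bar\pi)-5\rho^6+\sum_{k=1}^3\E\big[\min(\rho^6,q_k)\big]+O(\rho^2).
\]
Under $\bar\pi[1]$ we have
$(q_1,q_2,q_3)=\frac12\big(\alpha^2,(\rho^4\alpha+\beta)^2,0\big)$ with probability
tending to one as $\rho\to\infty$. Under $\pi^\star[1]$, with probability tending
to one, scheduler $1$ transmits exactly at times $0$ and $2$, and
$(q_1,q_2,q_3)=\frac12\big(\alpha^2,\rho^8\alpha^2,\rho^8\beta^2\big)$. By bounded
convergence the sum is $(1+o(1))\rho^6$ in the first case and $(2+o(1))\rho^6$ in
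the second. For large $\rho$, replacing $\bar\pi[1]$ by $\pi^\star[1]$ therefore
raises the cost. The requirement that the later schedulers be periodic, made in
\cite[Lemma~2]{UH} and in the second statement of Theorem~\ref{thm:main}(c), cannot
be omitted.

\section{Conclusion}
In the Gaussian model with lossless hops, symmetric schedulers reveal nothing about
the common sign of the innovations that a node has yet to receive. This removes the
only cross term in the comparison between sending and blocking a packet. The
guarantee of Ugo Abara and Hirche then follows by summation. The saving over
transmission at every step is exactly the expected sum of the positive parts of
the dVoI.

\begin{thebibliography}{99}
\bibitem{UH} P.~Ugo Abara and S.~Hirche, ``Distributed value of information in
feedback control over multi-hop networks,'' arXiv:2107.07822, 2021.

\bibitem{Ber} D.~P. Bertsekas, \emph{Dynamic Programming and Optimal Control},
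vol.~I, 3rd~ed. Athena Scientific, 2005.

\bibitem{AH} D.~Antunes and W.~P.~M.~H. Heemels, ``Rollout event-triggered
control: Beyond periodic control performance,'' \emph{IEEE Trans. Autom. Control},
vol.~59, no.~12, pp.~3296--3311, 2014.

\bibitem{SBH} T.~Soleymani, J.~S. Baras, and S.~Hirche, ``Value of information in
feedback control,'' arXiv:1812.07534v1, 2018. Revised as ``Value of information in
feedback control: Quantification,'' \emph{IEEE Trans. Autom. Control}, vol.~67,
no.~7, pp.~3730--3737, 2022. Numbering refers to the first version.

\bibitem{Wang} S.~Wang, Q.~Liu, P.~Ugo Abara, J.~S. Baras, and S.~Hirche, ``Value
of information in networked control systems subject to delay,'' in \emph{Proc. IEEE
Conf. Decision and Control}, 2021, arXiv:2104.03355.

\bibitem{KL} S.~Kakade and J.~Langford, ``Approximately optimal approximate
reinforcement learning,'' in \emph{Proc. Int. Conf. Machine Learning}, 2002,
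pp.~267--274.

\bibitem{LM} G.~M. Lipsa and N.~C. Martins, ``Remote state estimation with
communication costs for first-order LTI systems,'' \emph{IEEE Trans. Autom.
Control}, vol.~56, no.~9, pp.~2013--2025, 2011.

\bibitem{MH} A.~Molin and S.~Hirche, ``Event-triggered estimation of linear
systems: An iterative algorithm and optimality properties,'' arXiv:1203.4980, 2012.

\bibitem{SBHJ} T.~Soleymani, J.~S. Baras, S.~Hirche, and K.~H. Johansson, ``Value
of information in feedback control: Global optimality,'' \emph{IEEE Trans. Autom.
Control}, vol.~68, no.~6, pp.~3641--3647, 2023.

\bibitem{EKE} A.~Y. Etcibasi, C.~E. Koksal, and E.~Ekici, ``Separation is optimal
for LQR under intermittent feedback,'' arXiv:2603.27833, 2026.

\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}.
Prentice-Hall, 1979.
\end{thebibliography}

\appendix[Proof of Theorem~\ref{thm:main}]

\subsubsection*{Part 1 (one decision)}
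By \eqref{eq:plant} and \eqref{eq:cascade},
\begin{equation}\label{eq:err}
e_{t+1}[l+1]=w_t+
\begin{cases}
Ae_t[l], & \delta_t[l]=1,\\
Ae_t[l+1], & \delta_t[l]=0 .
\end{cases}
\end{equation}
Under a symmetric policy $\delta_t[l]$ is a function of $e_t[l+1]-e_t[l]$. So the
errors at nodes $1,\ldots,j$ and the decisions of schedulers $1,\ldots,j-1$ do not
depend on what schedulers $j,\ldots,L$ do.

Run the two policies in (a) with the same initial state and noises, and put
$n=n_j$. The only decision in which the runs differ is $\delta_k[j]$. At time $k+1$
their errors differ only at node $j+1$. From then on, each node beyond $j$ is
overwritten by its predecessor at every step. The discrepancy therefore advances
one node per step, and it is at the controller only at time $k+n$.

If $k+n\ge T$, then $\Phi^1-\Phi^0=\lambda[j]=\dVoI_k[j]$. Otherwise, by
\eqref{eq:err}, the error $e_{k+n}[L+1]$ equals
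\[
z=A^ne_k[j]+\sum_{r=0}^{n-1}A^{n-1-r}w_{k+r}
\]
if the packet is sent, and $z+A^n\tilde x_k[j]$ if it is blocked. Hence
\[
\Phi^1-\Phi^0
=\lambda[j]+\|z\|_{\Gamma_{k+n}}^2-\|z+A^n\tilde x_k[j]\|_{\Gamma_{k+n}}^2
=\dVoI_k[j]-2z^\top\Gamma_{k+n}A^n\tilde x_k[j].
\]
Since $\mathcal F_k[j]\subseteq\sigma(\zeta_{0:k})$, Lemma~\ref{lem:sign} and (K)
give $\E[z\mid\mathcal F_k[j]]=0$. By \eqref{eq:info}, the cross term has zero mean
given $\mathcal J_k[j]$. This proves (a).

\subsubsection*{Part 2 (summation)}
Turn $\bar\pi$ into $\pi$ by installing the rules $g_{k,j}$ one at a time, in
lexicographic order of $(k,j)$. Every intermediate policy is symmetric. When
$g_{k,j}$ is installed, all decisions after time $k$ are still $1$, so (a) applies.
All rules before time $k$ are already those of $\pi$, so $\tilde x_k[j]$ and the new
decision $\delta_k[j]$ are the same as under $\pi$.

This step lowers $\Phi$ by $(1-\delta_k[j])(\Phi^1-\Phi^0)$. As $\delta_k[j]$ is
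$\mathcal J_k[j]$-measurable, (a) and \eqref{eq:phi} show that it lowers $J$ by
$\E_\pi[(1-\delta_k[j])\dVoI_k[j]]$. Summing over the steps proves (b).

In \eqref{eq:identity} a periodic scheduler contributes zero. A scheduler that uses
\eqref{eq:dvoi} contributes $\sum_{k<T}\E[\dVoI_k[j]^+]$, which is at least
$\dVoI_{T-1}[j]=\lambda[j]$. Taking $\pi=\pi^\star$ gives the first statement of
(c). The second follows because, as noted after \eqref{eq:err}, the rule of
scheduler $j$ does not affect the terms of the earlier schedulers.
\hfill$\blacksquare$

\end{document}
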